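# A short convergence proof for the Predual Proximal Point Algorithm solving a Non Negative Basis Pursuit Denoising model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the convergence theorem of Malgouyres and Zeng for their Predual Proximal Point Algorithm. As in their statement, the dictionary is finite and positively spans $\mathbb R^N$, and the inner problems are solved exactly. The iterates converge to a solution of the predual problem, and the multipliers, suitably scaled, approach the solution set of the Basis Pursuit model. The proof rests on one elementary inequality and one accumulation point. It uses no theorem of convex duality or of proximal point theory.

**AMS Classification:** 49N15, 65K05, 90C25

**Keywords:** Basis Pursuit, proximal point algorithm, duality gap

## 1 Introduction

### 1.1 Recollection on the model

Basis Pursuit [3] represents a signal by a combination of atoms whose coefficients have a small $l^1$ norm. Malgouyres and Zeng [8] study a version with non negative coefficients and a prescribed precision. Given a finite dictionary $(\psi_i)_{i\in I}$ in $\mathbb R^N$, a datum $v\in\mathbb R^N$ and $\tau>0$, it reads

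$$
(D)\qquad \min\ \sigma(\lambda)\quad\text{subject to }\lambda\ge0\text{ and }\|v-A\lambda\|\le\tau .
$$

Here $\|\cdot\|$ is the Euclidean norm and, for $\lambda\in\mathbb R^I$,

$$
\sigma(\lambda)=\sum_{i\in I}\lambda_i,\qquad A\lambda=\sum_{i\in I}\lambda_i\psi_i .
$$

Their algorithm performs proximal steps on a predual problem and recovers the coefficients as multipliers. Its convergence [8, Proposition 1] is their main theorem, and the aim of this note is to prove it more simply.

We keep the standing hypothesis of [8], that every vector of $\mathbb R^N$ is a non negative combination of the atoms. We use it only through the compactness of

$$
K=\{w\in\mathbb R^N:\ \langle w,\psi_i\rangle\le1\text{ for all }i\in I\}.
$$

This set is closed, and it is bounded because writing a signed basis vector as $\pm e_j=A\lambda$ with $\lambda\ge0$ gives $\pm w_j\le\sigma(\lambda)$ on $K$.

### 1.2 Sketch of the paper

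Section 2.1 contains the basic inequality. The algorithm and the theorem are stated in Section 2.2. Section 2.3 shows that each iteration produces a case of equality, and the Appendix deduces the theorem. **The whole convergence proof consists of Section 2.1, Section 2.3 and the Appendix.**

Section 2.4 recovers the other proposition of [8], a Lipschitz bound, with a smaller constant. Section 3 credits the earlier proofs and compares them with this one.

## 2 Building the proof

### 2.1 Dual formulation

Put $b=v/\tau$ and $J(w)=\|w\|-\langle w,b\rangle$. The predual problem and the rescaled model are

$$
(P)\quad \min_{w\in K}J(w),\qquad\qquad
(D')\quad \min\ \sigma(\lambda)\ \text{ subject to }\lambda\ge0,\ \|b-A\lambda\|\le1 .
$$

Let $\mathcal S$ be the solution set of $(D')$, so that $\tau\mathcal S$ is the solution set of $(D)$.

If $w\in K$, $\lambda\ge0$ and $\|p\|\le1$, then $\|w\|\ge\langle w,p\rangle$ and $\sigma(\lambda)\ge\langle w,A\lambda\rangle$. Adding these two inequalities gives

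$$
J(w)+\sigma(\lambda)\ \ge\ \langle w,\ p+A\lambda-b\rangle . \tag{1}
$$

When $\lambda$ is feasible for $(D')$, we may take $p=b-A\lambda$, so $J(w)+\sigma(\lambda)\ge0$ for every feasible pair. Consequently,

$$
\text{if }w^*,\lambda^*\text{ are feasible and }J(w^*)+\sigma(\lambda^*)=0,\text{ then }w^*\text{ solves }(P)\text{ and }\lambda^*\in\mathcal S. \tag{2}
$$

### 2.2 The algorithm and its convergence

For $\alpha>0$, define

$$
L'(w,\lambda,u)=\alpha\|w-u\|^2+J(w)+\langle w,A\lambda\rangle-\sigma(\lambda),
\qquad f_u(\lambda)=\min_{w\in\mathbb R^N}L'(w,\lambda,u).
$$

> Start from any $u^0\in\mathbb R^N$. For $m=0,1,2,\dots$
>
> 1. Choose any maximizer $\lambda^m$ of $f_{u^m}$ over $\{\lambda\ge0\}$.
> 2. Let $u^{m+1}$ be the minimizer of $L'(\cdot,\lambda^m,u^m)$ over $\mathbb R^N$.

TAB. 1 – The algorithm of [8]. Both steps are exact.

The main theorem is the following. It is proved in the Appendix.

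**Proposition 1** *Assume that $K$ is bounded. For all $v\in\mathbb R^N$, $\tau>0$, $\alpha>0$ and $u^0\in\mathbb R^N$, the sequences of Table 1 exist and, however the maximizers are chosen,*

1. *$(u^m)$ converges to a solution $w^*$ of $(P)$;*
2. *$\mathcal S\ne\emptyset$ and $\displaystyle\lim_{m\to+\infty}\ \inf_{\lambda^*\in\mathcal S}\|\lambda^m-\lambda^*\|=0$.*

Two remarks relate this statement to the wording of [8]. Neither is needed in the proof.

*Uniqueness.* In [8], $w^*$ is called *the* solution of $(P)$. This is correct exactly when $\|v\|\ne\tau$. Indeed, let $w\neq w'$ be two solutions. Comparison with their midpoint gives $\|w+w'\|\ge\|w\|+\|w'\|$, so they are distinct non negative multiples of one unit vector $e$. By homogeneity $J(e)=0$, so $\|b\|\ge1$ and $\min_KJ=0$. Since $K$ is a neighborhood of $0$, it follows that $0\le J(b)=\|b\|(1-\|b\|)$, and so $\|b\|=1$. Conversely, if $\|b\|=1$, the whole segment $K\cap\mathbb R_+b$ is optimal. Proposition 1 covers this case too.

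*The set $\mathcal S$.* In [8], $\mathcal S$ is identified with the optimal set of $(D)$ up to the factor $\tau$, as it is here. Formula (3) of [8], read literally, defines instead $\{\lambda\ge0:\langle w^*,A\lambda\rangle=\sigma(\lambda)\}$. The Appendix shows that $J(w^*)+\sigma(\lambda)=0$ on $\mathcal S$, so the equality case of (1) places $\mathcal S$ inside this set. Statement 2 therefore holds under either reading.

### 2.3 Exact computation of one iteration

For $u\in\mathbb R^N$ and $\lambda\in\mathbb R^I$, set

$$
t=2\alpha u+b-A\lambda,\qquad p=\frac{t}{\max(1,\|t\|)},\qquad z=\frac{t-p}{2\alpha}. \tag{3}
$$

Either $z=0$, or $p$ is the unit vector in the direction of $z$. Thus

$$
\|p\|\le1\qquad\text{and}\qquad\langle z,p\rangle=\|z\|. \tag{4}
$$

Substituting $b-A\lambda=2\alpha(z-u)+p$ in $L'$ gives

$$
L'(w,\lambda,u)=\alpha\|w-z\|^2+\big(\|w\|-\langle w,p\rangle\big)+\alpha\|u\|^2-\alpha\|z\|^2-\sigma(\lambda).
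$$

By (4), the first two terms are non negative and vanish at $w=z$. Hence $z$ is the unique minimizer, and

$$
f_u(\lambda)=\alpha\|u\|^2-\sigma(\lambda)-\frac1{4\alpha}\big(\|t\|-1\big)_+^2, \tag{5}
$$

where $s_+=\max(s,0)$. The function $t\mapsto\frac1{4\alpha}(\|t\|-1)_+^2$ vanishes near the origin and is $C^1$, with gradient $z$. Therefore

$$
\nabla f_u(\lambda)=\big(\langle z,\psi_i\rangle-1\big)_{i\in I}. \tag{6}
$$

**Lemma 1** *The sequences of Table 1 exist. For every $m\ge0$ we have $u^{m+1}\in K$ and, with $g^m=2\alpha(u^m-u^{m+1})$,*

$$
\|b-A\lambda^m+g^m\|\le1, \tag{7}
$$

$$
J(w)+\sigma(\lambda^m)\ge\langle w,g^m\rangle\quad\text{for all }w\in K, \tag{8}
$$

$$
J(u^{m+1})+\sigma(\lambda^m)=\langle u^{m+1},g^m\rangle. \tag{9}
$$

*Proof.* By (5), $f_{u^m}$ is continuous and tends to $-\infty$ at infinity in $\{\lambda\ge0\}$, so a maximizer $\lambda^m$ exists. Apply (3) to $(u^m,\lambda^m)$. Then $z=u^{m+1}$ and $p=b-A\lambda^m+g^m$, which gives (7). Inequality (1) with this $p$ is (8).

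At $\lambda^m$, each partial derivative (6) is non positive, and it is zero if $\lambda_i^m>0$. That is, $z\in K$ and $\langle z,A\lambda^m\rangle=\sigma(\lambda^m)$. Together with (4), this makes (1) an equality at $w=z$, which is (9). □

### 2.4 The Lipschitz constant of the gradient

The next bound justifies constant step sizes in step 1. It plays no part in the proof of Proposition 1.

**Proposition 2** *For every $u\in\mathbb R^N$, the map $\nabla f_u$ is Lipschitz on $\mathbb R^I$ with constant $M_2/(2\alpha)$, where $M_2=\|A\|^2$ is the largest eigenvalue of the Gram matrix $(\langle\psi_i,\psi_j\rangle)_{i,j\in I}$.*

*Proof.* Let $(t,p,z)$ and $(t',p',z')$ correspond to $\lambda$ and $\lambda'$. By (4),

$$
\langle z-z',p-p'\rangle=\big(\|z\|-\langle z,p'\rangle\big)+\big(\|z'\|-\langle z',p\rangle\big)\ge0 .
$$

Since $t-t'=2\alpha(z-z')+(p-p')$, we get $2\alpha\|z-z'\|\le\|t-t'\|\le\|A\|\,\|\lambda-\lambda'\|$. By (6), the two gradients differ by $A^T(z-z')$, and the bound follows. □

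This is Moreau's argument that proximal maps are nonexpansive [11]. The constant in [8, Proposition 2] is $3\sqrt{M_1M_2}/(2\alpha)$, with $M_1=\sum_i\|\psi_i\|^2$. As $M_1$ is the trace of the Gram matrix, $M_1\ge M_2$, so that constant is at least three times larger.

## 3 Discussion

### 3.1 Existing proofs

In [8], three results of Rockafellar [12, Corollary 28.2.1, Theorems 28.3 and 37.6] supply Kuhn-Tucker vectors and saddle points. The convergence of $(u^m)$ is left to an adaptation of [1, Proposition 2]. The multipliers are then treated in two stages. The first proves that $A\lambda^m$ converges, with separate arguments for $w^*=0$ and $w^*\ne0$. The second compares $\sigma(\lambda^m)$ with the value of a known optimal multiplier. The work later appeared in revised form as [9]. I have not examined the proof in that version, and all statements here refer to [8].

The theorem can also be reached through general theory. Table 1 is the method of multipliers for the constraint $A\lambda+p=b$ with $\|p\|\le1$. Rockafellar [13] analyzed that method through the proximal point algorithm [10, 14]. A recent self-contained account, which also allows inexact steps, is given by De Marchi, Hoheisel and Mehlitz [6, Lemma 2.1, Proposition 2.4, Theorems 4.1 and 4.2]. Inequality (10) below is the usual proximal estimate; see Güler [7].

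The closest earlier argument for the convergence of $(u^m)$ comes from self-contracted curves, introduced by Daniilidis, Ley and Sabourau [5]. Daniilidis, David, Durand-Cartagena and Lemenant [4] proved that proximal sequences are self-contracted, meaning that the distance to any later iterate is non increasing. Böhm and Daniilidis [2, proof of Theorem 3.2] obtain this from the same two substitutions that the Appendix makes in (10). They then deduce convergence from the finite length theorem of [4]. That theorem is not needed for convergence alone: the elementary fact that a bounded self-contracted curve has a limit goes back, as I recall, to [5]. This line of work does not treat the multipliers.

Finally, formulas (3) and (6) for the minimizer and the gradient are those of [8, Section 2.3], derived here by completing a square.

### 3.2 Comparison of the proofs

The ingredients are thus classical, and the simplification lies in their order. The usual proof starts from a known solution and shows that the iterates approach it. Here the iterates are first shown to converge, with no reference to optimality. Both limits are then identified at once, because the duality gap (9) tends to zero.

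The table lists what the general route still requires when it is specialized to exact steps for this model.

| Step of the general route | In the present proof |
|---|---|
| Identify an iteration with a proximal step, by duality | Not needed: (1) gives (8) and (9) directly |
| Secure an optimal solution or saddle point in advance | Not needed: existence and the absence of a gap are conclusions |
| Sum the descent inequalities to get $u^{m+1}-u^m\to0$ | Not needed: it follows from convergence |
| Show that accumulation points of $(u^m)$ are optimal, then apply Opial's argument | Any accumulation point is the limit, by monotonicity |
| Prove separately that $(\lambda^m)$ is bounded and asymptotically optimal | Boundedness is read from (9), and (2) treats both problems together |

Compared with [8], the case distinction on $w^*$ and the study of $A\lambda^m$ also disappear. Nothing is claimed here about truncated inner loops, which Proposition 1 of [8] does not cover either.

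## Appendix: proof of Proposition 1

Subtract (9) from (8) and use $2\langle x,y\rangle\ge\|x\|^2-\|x-y\|^2$. For all $w\in K$ and $m\ge0$,

$$
J(w)-J(u^{m+1})\ \ge\ 2\alpha\langle w-u^{m+1},\,u^m-u^{m+1}\rangle\ \ge\ \alpha\big(\|w-u^{m+1}\|^2-\|w-u^m\|^2\big). \tag{10}
$$

Taking $w=u^m$ shows that $(J(u^m))_{m\ge1}$ is non increasing.

The points $u^{m+1}$ lie in the compact set $K$. By (9), $\sigma(\lambda^m)$ is bounded, and hence so is $\lambda^m\ge0$. Let $(w^*,\lambda^*)$ be any accumulation point of the pairs $(u^{m+1},\lambda^m)$. Then $w^*\in K$ and $\lambda^*\ge0$.

By monotonicity and continuity, $J(w^*)\le J(u^{m+1})$ for every $m\ge0$. So (10), with $w=w^*$, shows that $\|u^m-w^*\|$ is non increasing. It tends to $0$ along a subsequence, hence $u^m\to w^*$ and $g^m\to0$.

Passing to the limit in (7) and (9) along the subsequence that defines $(w^*,\lambda^*)$ gives

$$
\|b-A\lambda^*\|\le1\qquad\text{and}\qquad J(w^*)+\sigma(\lambda^*)=0 .
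$$

By (2), $w^*$ solves $(P)$ and $\lambda^*\in\mathcal S$. Since $(u^m)$ converges, every accumulation point of the bounded sequence $(\lambda^m)$ occurs as such a $\lambda^*$. The distance from $\lambda^m$ to $\mathcal S$ therefore tends to $0$. □
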